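# INTEGER SOLUTIONS OF SUBMODULAR SYSTEMS OF INEQUALITIES ON $\{0,\pm1\}$-VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujishige determined when a system of linear inequalities has a real solution if its rows form a lattice of $\{0,\pm1\}$-vectors and its right-hand side is submodular. For an integer right-hand side we prove that the system has an integer solution if and only if, for each set $K$ of variables, the inequalities with support exactly $K$ have one. This gives a condition of Tutte's type and identifies the lattices on which real solvability always implies integer solvability.

Suppose further that Fujishige's additional inequality holds for comparable rows sharing at least $k\ge1$ nonzero entries. Then a consistent system without integer solutions has a subsystem without integer solutions in at most $2k-2$ variables. This bound is sharp, and finding an integer solution is fixed-parameter tractable in $k$.

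## 1. INTRODUCTION

Fujishige [5] proved two theorems on submodular systems of inequalities with $\{0,\pm1\}$-coefficients. The first says that inconsistency is always caused by a pair of opposite rows. The second says that under an additional condition, denoted (§), the system is totally dual integral. Without (§), a consistent system with integer data may have no integer solution. We ask what the integer counterpart of the first theorem is.

Section 3 gives the answer with no additional condition: inequalities with different supports can be tested separately. Frank's discrete separation theorem [4] is a special case. The test for a single support is a polymatroid parity problem, which is intractable in general.

In Section 4 we therefore embed (§) in a sequence of successively weaker conditions $(\S_k)$, one of which every system satisfies. Under $(\S_k)$ and real consistency, only supports of size at most $2k-2$ need be tested. This yields an algorithm whose number of oracle calls is singly exponential in $k$, as is necessary. Earlier work is discussed in Section 5.

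## 2. DEFINITIONS

Let $E$ be a finite set. We write $\chi_X$ for the characteristic vector of $X\subseteq E$, and put $\chi_e=\chi_{\{e\}}$ and $x(X)=\sum_{e\in X}x(e)$. A pair $(X,Y)$ of disjoint subsets of $E$ is identified with $a=\chi_X-\chi_Y$. Its *support* is $X\cup Y$, and it is *mixed* if both $X$ and $Y$ are nonempty. Under the componentwise order $\preceq$ these vectors form a lattice $3^E$.

Throughout, $\mathcal D$ is a nonempty sublattice of $3^E$, whose members we call *rows*, and $f:\mathcal D\to\mathbb Z$ is an **integer-valued** submodular function:
$$f(a)+f(a')\ge f(a\vee a')+f(a\wedge a')\qquad(a,a'\in\mathcal D).$$
As in [5], $\hat P(f)$ is the set of real solutions of
$$\langle a,x\rangle\le f(a)\qquad(a\in\mathcal D).\tag{2.1}$$
A set of rows is *solvable* if its inequalities have a common **integer** solution. The set of rows with support $K$ is denoted by $\mathcal D_K$.

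Let $\mathcal K$ be the family of sets $K$ for which both $(K,\emptyset)$ and $(\emptyset,K)$ are rows, and put
$$w(K)=f(K,\emptyset)+f(\emptyset,K)\qquad(K\in\mathcal K).$$
The family $\mathcal K$ is closed under union and intersection, and $w$ is submodular. By [5, Theorem 3.1],
$$\hat P(f)\ne\emptyset\iff w(K)\ge0\ \text{ for all }K\in\mathcal K.\tag{2.2}$$

For $K\in\mathcal K$ define
$$h_K(X)=f(X,K-X)-f(\emptyset,K)$$
on the sets $X\subseteq K$ with $(X,K-X)\in\mathcal D$. This is an ordinary submodular function on a lattice of sets containing $\emptyset$ and $K$. Let $B_K$ be the set of its integer bases, that is, of all $b\in\mathbb Z^K$ with $b(K)=h_K(K)$ and $b(X)\le h_K(X)$ for all such $X$. By Edmonds' min-max theorem ([3], [6, Section 3]), $B_K\neq\emptyset$ and, for $z\in\mathbb Z^K$,
$$\max_X\{z(X)-h_K(X)\}=\min_{b\in B_K}\sum_{e\in K}\max\{0,z(e)-b(e)\}.\tag{2.3}$$

Let $q(K)$ be the least number of odd components of a vector in $B_K$. Then
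$$0\le q(K)\le|K|,\qquad q(K)\equiv w(K)\pmod 2.\tag{2.4}$$

For integer vectors $u$ and $v$, a *step from $u$ toward $v$* changes one component of $u$ by $\pm1$ so that $\|u-v\|_1$ decreases.

## 3. INTEGER CONSISTENCY

The integer counterpart of (2.2) has $q(K)$ in place of $0$.

**Theorem 3.1:** The following are equivalent.

(i) $\hat P(f)$ contains an integer vector.

(ii) For each $K\subseteq E$, $\mathcal D_K$ is solvable.

(iii) For each $K\subseteq E$, $\{a\in\mathcal D_K\mid -a\in\mathcal D\}$ is solvable.

(iv) For each $K\in\mathcal K$,
$$f(K,\emptyset)+f(\emptyset,K)\ge q(K).\tag{3.1}$$

The proof uses two copies of each variable. For $l,r\in\mathbb Z^E$ and a row $a=(X,Y)$, put
$$\theta_a(l,r)=2\bigl(f(X,Y)-l(X)+r(Y)\bigr)+l(E)-r(E),\tag{3.2}$$
and define
$$\theta(l,r)=\min_{a\in\mathcal D}\theta_a(l,r),\qquad
\pi(u)=\sup\{\theta(l,r)\mid l,r\in\mathbb Z^E,\ r-l=u\}.$$
Since $\theta_a(x,x)=2(f(a)-\langle a,x\rangle)$, the set $\mathcal D$ is solvable if and only if $\pi(0)\ge0$.

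In $\theta_a$ the coefficient of $l(e)$ is $-1$ if $a(e)=1$ and $+1$ otherwise. The coefficient of $r(e)$ is $+1$ if $a(e)=-1$ and $-1$ otherwise. In particular, if $\pi$ is finite at one point, it is finite everywhere. We use $\pi$ only in that case, and then
$$|\pi(u)-\pi(v)|\le\|u-v\|_1,\qquad \pi(u)\equiv u(E)\pmod 2.\tag{3.3}$$
For every integer $N$ we also have
$$\theta_a(l+N\chi_e,\,r-N\chi_e)=\theta_a(l,r)+2N(1-|a(e)|),\tag{3.4}$$
and hence
$$\pi(u-2\chi_e)\ge\pi(u).\tag{3.5}$$

The first lemma is an exchange property of the kind known for jump systems (see Section 5(b)).

**Lemma 3.2:** If $\pi$ is finite and $\pi(u)<\pi(v)$, then some step from $u$ toward $v$ increases $\pi$ by $1$.

(Proof) Choose $y=(l,r)$ attaining $\pi(u)$ and $y'=(l',r')$ attaining $\pi(v)$, with $\|y-y'\|_1$ minimum.

The function $a\mapsto\theta_a(y)$ is $2f$ plus a separable function, so it is submodular. Its minimizers therefore have a greatest member $a_1$ and a least member $a_2$. Let $c_i$ be the coefficient vector of the affine function $\theta_{a_i}$. From $\theta_{a_i}(y')\ge\theta(y')>\theta_{a_i}(y)$ we get
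$$\langle c_1+c_2,\,y'-y\rangle>0.$$
Thus there is a coordinate $p$ with
$$c_1(p)=c_2(p)=\operatorname{sign}(y'(p)-y(p)).$$
Each coefficient of $\theta_a$ is monotone in $a$, so all minimizers have this same coefficient at $p$.

Take the step from $y$ toward $y'$ in coordinate $p$. It increases $\theta_a$ by $1$ for every minimizer $a$. For any other row, $\theta_a(y)\ge\theta(y)+2$ by parity, and $\theta_a$ decreases by at most $1$. So $\theta$ increases by $1$.

Coordinate $p$ is $l(e)$ or $r(e)$ for some $e$, and the step changes $r-l$ to $u+\tau\chi_e$ with $\tau=\pm1$. If $\tau(v(e)-u(e))>0$, the assertion follows from (3.3).

Otherwise, the other one of $l(e),r(e)$ admits a step toward $y'$ which restores $r-l=u$. This second step decreases $\theta$ by at most $1$. The resulting pair attains $\pi(u)$ and is closer to $y'$ than $y$ is, a contradiction. Q.E.D.

**Lemma 3.3:** Let $e\in E$. If the rows with $a(e)=0$ are solvable and the rows with $a(e)\ne0$ are solvable, then $\mathcal D$ is solvable.

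(Proof) Let $x$ and $x'$ be integer solutions of the two subsystems, respectively. Suppose that $\mathcal D$ is not solvable, so that $\pi$ is finite and $\pi(0)<0$.

Apply (3.4) to $(x-N\chi_e,x+N\chi_e)$ and to $(x'+N\chi_e,x'-N\chi_e)$. For all large $N$ we obtain, respectively,
$$\pi(2N\chi_e)\ge-2N,\tag{3.6}$$
$$\pi(-2N\chi_e)\ge0.\tag{3.7}$$
By (3.6) there is a least integer $t\ge0$ with $\pi(t\chi_e)\ge-t$. Since $\pi(0)<0$, we have $t\ge1$. Minimality and parity give $\pi((t-1)\chi_e)\le-t-1$. Hence, by (3.3),
$$\pi(t\chi_e)=-t,\qquad\pi((t-1)\chi_e)=-t-1.$$
Now $\pi(t\chi_e)<\pi(-2N\chi_e)$ by (3.7), but the only step from $t\chi_e$ toward $-2N\chi_e$ decreases $\pi$. This contradicts Lemma 3.2. Q.E.D.

(Proof of Theorem 3.1) Clearly (i) implies (ii), and (ii) implies (iii).

(ii) ⇒ (i): Both sets of rows in Lemma 3.3 are sublattices, because $\{0\}$ and $\{-1,1\}$ are closed under maximum and minimum. If $\mathcal D$ is not solvable, apply the lemma to the elements of $E$ in turn, each time keeping a part that is not solvable. The last part is some $\mathcal D_K$.

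For the remaining implications, observe that $\mathcal D_K$ is solvable whenever $K\notin\mathcal K$. Indeed, if it is nonempty, its greatest member differs from $\chi_K$ or its least member differs from $-\chi_K$. So all its rows have the same nonzero entry at some $e$, and a suitable multiple of $\chi_e$ is a solution. Let therefore $K\in\mathcal K$.

(iii) ⇒ (ii): Let $G$ be the set of pairs $(i,j)\in K\times K$ such that $a(i)\le a(j)$ for all $a\in\mathcal D_K$. By Birkhoff's representation theorem, $\mathcal D_K$ consists of all vectors in $3^E$ with support $K$ that satisfy these relations. Put
$$d=\sum_{(i,j)\in G}(\chi_i-\chi_j).$$
Then $\langle a,d\rangle\le0$ for all $a\in\mathcal D_K$. Equality implies $a(i)=a(j)$ for all $(i,j)\in G$, and hence $-a\in\mathcal D_K$. Adding a large multiple of $d$ to a solution of the subsystem in (iii) thus gives a solution of $\mathcal D_K$.

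(ii) ⇔ (iv): For $a=(X,K-X)$ and $x\in\mathbb Z^K$,
$$\langle a,x\rangle-f(a)=2x(X)-h_K(X)-x(K)-f(\emptyset,K).$$
Use (2.3) with $z=2x$, together with $2\max\{0,t\}=|t|+t$ and $w(K)=h_K(K)+2f(\emptyset,K)$. This gives
$$2\max_{a\in\mathcal D_K}\{\langle a,x\rangle-f(a)\}=\min_{b\in B_K}\|2x-b\|_1-w(K).$$
The minimum of the right-hand side over $x\in\mathbb Z^K$ is $q(K)-w(K)$. So $\mathcal D_K$ is solvable exactly when (3.1) holds. Q.E.D.

Subtracting an integer $\gamma$ from $f$ decreases $w$ by $2\gamma$ and leaves $q$ unchanged. Theorem 3.1 therefore has the following min-max form.

**Corollary 3.4:** If $\mathcal K\ne\emptyset$, then
$$\max_{x\in\mathbb Z^E}\ \min_{a\in\mathcal D}\{f(a)-\langle a,x\rangle\}=\frac12\min_{K\in\mathcal K}\{w(K)-q(K)\}.$$

We can also say exactly on which lattices (2.2) remains valid for integer solutions.

**Corollary 3.5:** For a sublattice $\mathcal D$ of $3^E$ the following are equivalent.

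(i) For every integer-valued submodular $f$ on $\mathcal D$, the polyhedron $\hat P(f)$ is empty or contains an integer vector.

(ii) There is no mixed vector $a$ such that both $a$ and $-a$ belong to $\mathcal D$.

(Proof) Under (ii), each subsystem in Theorem 3.1(iii) is empty or reads $-f(\emptyset,K)\le x(K)\le f(K,\emptyset)$. It is solvable if $\hat P(f)\neq\emptyset$.

Conversely, suppose $(X,Y),(Y,X)\in\mathcal D$, with $i\in X$ and $j\in Y$. Let $f(a)$ be $1$ minus the number of $e\in\{i,j\}$ with $a(e)=-1$. This function is separable, hence submodular, and $(\chi_i+\chi_j)/2\in\hat P(f)$. The two given rows force $x(X)=x(Y)$, while their join and meet force $x(X)+x(Y)=1$. There is no integer solution. Q.E.D.

The polyhedra in Corollary 3.5 need not be integral. For instance, the system $x_1+x_2=1$, $x_1-x_2\le0$ comes from a chain of three rows and has the vertex $(1/2,1/2)$.

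## 4. SIZE OF OBSTRUCTIONS

For an integer $k\ge0$ consider the following property.

$(\S_k)$ If $(X_1,Y_1)\succeq(X_2,Y_2)$ are rows and $|X_2|+|Y_1|\ge k$, then $(X_1-Y_2,Y_1)$ and $(X_2,Y_2-X_1)$ are rows and
$$f(X_1,Y_1)+f(X_2,Y_2)\ge f(X_1-Y_2,Y_1)+f(X_2,Y_2-X_1).\tag{4.1}$$

The number $|X_2|+|Y_1|$ counts the nonzero entries shared by the two rows. The rows on the right of (4.1) are their midpoint rounded up and rounded down.

Property $(\S_0)$ defines Tomizawa's hybrid independence polyhedra (see [5, Section 5]), and $(\S_1)$ is Fujishige's (§). Every $f$ satisfies $(\S_k)$ for $k\ge|E|$.

Call $K\in\mathcal K$ an *obstruction* if $w(K)<q(K)$. Minimality of obstructions refers to inclusion.

**Theorem 4.1:** Suppose that $f$ satisfies $(\S_k)$ with $k\ge1$ and that $\hat P(f)\ne\emptyset$. Then every minimal obstruction $K$ satisfies
$$|K|+w(K)\le2k-2,\qquad w(K)\le k-2.\tag{4.2}$$
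Consequently, $\hat P(f)$ contains an integer vector if and only if $\mathcal D_K$ is solvable for all $K$ with $|K|\le2k-2$. It contains one whenever $w(K)\ge k-1$ for all $K\in\mathcal K$.

We first describe minimal obstructions without assuming $(\S_k)$.

**Lemma 4.2:** Suppose that $E$ is a minimal obstruction. Then:

(a) $\pi(\chi_U)=w(E)$ for some $U\subseteq E$ with $|U|=q(E)$.

(b) $w(X)>w(E)$ for every $X\in\mathcal K-\{E\}$.

(Proof) Write $w_0=w(E)$, $q_0=q(E)$ and $h=h_E$. By Corollary 3.4 and (2.4),
$$\pi(0)=w_0-q_0\le-2.$$
Averaging (3.2) over the rows $(X,\emptyset)$ and $(\emptyset,X)$ gives
$$\pi(u)\le w(X)-u(E-X)\qquad(X\in\mathcal K).\tag{4.3}$$
In particular, $\pi\le w_0$ everywhere.

For a row $a=(X,E-X)$ and $b=l+r$ we have
$$\theta_a(l,r)=w_0+2\bigl(h(X)-b(X)\bigr)+b(E)-h(E).\tag{4.4}$$
So $\theta_a(l,r)\ge w_0$ holds for all $a\in\mathcal D_E$ if and only if $l+r\in B_E$. Since $r-l\equiv l+r\pmod2$, every $u$ with $\pi(u)=w_0$ has at least $q_0$ odd components.

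Call $u$ *short* if $\pi(u)=w_0$ and $\|u\|_1\le q_0$. A short vector is thus a $\{0,\pm1\}$-vector with exactly $q_0$ nonzero entries.

Short vectors exist. Take $b\in B_E$, $l=N\chi_E$ and $r=b-N\chi_E$ with $N$ large. By (3.4) and (4.4), $\theta(l,r)=w_0$. Starting at $0$ and applying Lemma 3.2 $q_0$ times toward $r-l$, we reach a short vector.

*Claim.* If $u$ is short and $u(e)\le0$, then there is an integer vector $z$ with
$$\pi(z)=w_0,\qquad z(e)\ge1,\qquad z(j)\in\{0,u(j)\}\quad(j\ne e).$$

To see this, consider the integer vectors $z$ with $z(e)\ge0$ and $z(j)\in\{0,u(j)\}$ for $j\ne e$ that satisfy
$$\pi(z)\ge\pi(0)+2+\sum_{j\ne e}|z(j)|-z(e).\tag{4.5}$$
The rows with $a(e)=0$ are solvable, by Theorem 3.1 and the minimality of $E$. So (3.6) holds, and $2N\chi_e$ is such a vector for large $N$.

Choose one with $\pi(z)$ maximum. Comparing (4.5) with $\pi(z)\le\pi(0)+\|z\|_1$ shows that $z(e)\ge1$. If $\pi(z)<w_0$, Lemma 3.2 gives a step from $z$ toward $u$ that increases $\pi$. This step either decreases $z(e)$ by $1$ or changes some $z(j)$ from $0$ to $u(j)=\pm1$. Both sides of (4.5) increase by $1$, contrary to the choice of $z$. The claim follows.

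Now choose a short $u$ with as few negative entries as possible. If $u(e)=-1$, take $z$ from the claim and reduce $z(e)$ to $0$ or $1$ by subtracting an even number. By (3.5), the value of $\pi$ remains $w_0$. The result is short and has fewer negative entries than $u$, a contradiction. Hence $u=\chi_U$ for some $U$, which proves (a).

For (b), take $e\in E-X$. There is $z\ge0$ with $\pi(z)=w_0$ and $z(e)\ge1$: use $\chi_U$ if $e\in U$, and the claim otherwise. Then (4.3) gives $w_0\le w(X)-1$. Q.E.D.

(Proof of Theorem 4.1) The rows with support contained in $K$ form a sublattice of $3^K$ on which $(\S_k)$ holds. We may therefore assume $K=E$, and we keep the notation of Lemma 4.2. By (2.2) and (2.4),
$$0\le w_0\le q_0-2.$$

Choose $l,r$ with $r-l=\chi_U$ and $\theta(l,r)=w_0$. Then $b=l+r$ belongs to $B_E$, and $U$ is its set of odd components. Call $X$ *tight* if $b(X)=h(X)$. The tight sets form a lattice containing $\emptyset$ and $E$.

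For distinct $i,j\in U$, the vector $b+\chi_i-\chi_j$ has only $q_0-2$ odd components, so it is not in $B_E$. Hence some tight set contains $i$ but not $j$.

Take a maximal chain of tight sets. No tight set $T$ splits the difference of two consecutive members $X\subset X'$, since $X\cup(T\cap X')$ is tight. Therefore $q_0$ of these differences contain one element of $U$ each.

Let $R=X'-X$ be such a difference. By (4.4), the rows $a=(X,E-X)$ and $a'=(X',E-X')$ satisfy
$$\theta_a(l,r)=\theta_{a'}(l,r)=w_0.$$
They share $|E|-|R|$ nonzero entries. If $|E|-|R|\ge k$, then $(\S_k)$ shows that their midpoint $c=(X,E-X')$ is a row with $f(a)+f(a')\ge2f(c)$. It follows that
$$2w_0-2\theta_c(l,r)=2\bigl(f(a)+f(a')-2f(c)\bigr)+2|R\cap U|\ge2,$$
contrary to $\theta(l,r)=w_0$. Thus $|E|-|R|\le k-1$.

Let $s\ge1$ be the least size of these $q_0$ disjoint differences. Then
$$q_0s\le|E|\le s+k-1,$$
so $(q_0-1)s\le k-1$. This gives $q_0\le k$, and hence $w_0\le k-2$. Finally, since $(s-1)(q_0-2)\ge0$,
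$$|E|+w_0\le(k-1)+(s+q_0-2)\le(k-1)+(q_0-1)s\le2k-2.$$
The last two assertions of the theorem follow from Theorem 3.1. Q.E.D.

Both bounds in (4.2) are attained for every $k\ge2$. Partition $E$ into $m\ge2$ blocks of size $s$. Let the rows be the pairs $(X,E-X)$ with $X$ a union of blocks, and put $f(X,E-X)=|X|/s-1$. Then
$$\mathcal K=\{E\},\qquad w(E)=m-2,\qquad q(E)=m,$$
and $(\S_k)$ holds trivially for $k=(m-1)s+1$. The choice $m=2$ gives $|E|=2k-2$. The choice $s=1$ gives $|E|=k$ and $w(E)=k-2$.

At the first level beyond (§), the criterion is explicit.

**Corollary 4.3:** Suppose that $(\S_2)$ holds and $\hat P(f)\neq\emptyset$. Then $\hat P(f)$ contains no integer vector if and only if there are distinct $i,j\in E$ such that $a=\chi_i-\chi_j$ and $-a$ are rows and
$$f(a)+f(-a)=0,\qquad f(a)+f(\{i,j\},\emptyset)\ \text{ is odd}.\tag{4.6}$$

(Proof) If (4.6) holds, submodularity gives $w(\{i,j\})\le0$. Every solution then has $2x(i)=f(a)+f(\{i,j\},\emptyset)$, so none is integral.

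Conversely, by Theorem 4.1 a minimal obstruction is a pair $K=\{i,j\}$ with $w(K)=0$ and $q(K)=2$. The set $B_K$ consists of consecutive integer points on a line $b(i)+b(j)=\text{const}$, all with two odd components. So it is a single point. Hence $h_K(\{i\})$ and $h_K(\{j\})$ are defined and odd, and their sum is $h_K(K)$. This is (4.6). Q.E.D.

For the algorithm, assume that $f$ is given by an evaluation oracle together with a bound $M\ge\max\{2,\max|f|\}$. As usual in submodular minimization, $\mathcal D$ is given by its Birkhoff representation. This consists of bounds on single entries and implications of the form "$a(i)\ge\alpha\Rightarrow a(j)\ge\beta$". Put $n=|E|$.

We use two known results. The smallest minimizer of a submodular function on a lattice so given can be found in polynomial time [7, Chapter 10]. Integer feasibility in $d$ variables can be decided in time $d^{O(d)}$ times a polynomial in the input size [9].

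**Theorem 4.4:** Given $k\ge1$ and $f$ satisfying $(\S_k)$, one can find an integer vector in $\hat P(f)$, or decide that there is none, with $2^{O(k)}\mathrm{poly}(n,\log M)$ oracle calls and in time $k^{O(k)}\mathrm{poly}(n,\log M)$.

(Proof) *Decision.* If $\mathcal K=\emptyset$, there is a solution by Theorem 3.1. If $\min w<0$, there is none. Otherwise we build a search tree whose nodes are pairs $(A,C)$ of disjoint sets, with root $(\emptyset,\emptyset)$.

At a node compute
$$\mu=\min\{w(X)\mid X\in\mathcal K,\ A\subseteq X\subseteq E-C\},$$
with $\mu=\infty$ if there is no such $X$. Discard the node if $|A|+\mu>2k-2$. Otherwise let $T$ be the smallest minimizer. If $T=A$, output $A$. If not, choose $e\in T-A$ and create the children $(A\cup\{e\},C)$ and $(A,C\cup\{e\})$.

The integer $|A|+\mu$ is nonnegative at the root and increases in both children. In the second child this is because every minimizer contains $e$. The tree thus has fewer than $4^k$ nodes.

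Every minimal obstruction $K$ is output. Indeed, consider a node with $A\subseteq K\subseteq E-C$. It is not discarded, by (4.2). Moreover,
$$w(K\cap T)\le w(K)+w(T)-w(K\cup T)\le w(K).$$
Lemma 4.2(b), applied to the rows supported in $K$, gives $K\subseteq T$. So either $A=K=T$, or one child again satisfies $A\subseteq K\subseteq E-C$.

It remains to test $\mathcal D_A$ for each output $A$. This system has at most $2k-2$ variables and at most $4^{k-1}$ inequalities.

*Construction.* If there is an integer solution, there is one with entries at most $(n+1)(n+1)!\,M$ in absolute value [17, Theorem 17.1]. We determine $x(e)$ by bisection.

For integers $\alpha\le\beta$ put $\psi(t)=\max\{\alpha t,\beta t\}$ and
$$f'(a)=\min\{f(a')+\psi(a(e)-a'(e))\mid a'\in\mathcal D,\ a'=a\text{ on }E-\{e\}\},$$
defined for those $a\in3^E$ for which such an $a'$ exists.

A solution for $f$ with $\alpha\le x(e)\le\beta$ is a solution for $f'$. Conversely, a solution for $f'$ becomes one for $f$ when $x(e)$ is replaced by the nearest point of $[\alpha,\beta]$. To verify the inequality of a row $a'$, use the vector $a$ with $a(e)=1$ if $x(e)>\beta$, with $a(e)=-1$ if $x(e)<\alpha$, and $a=a'$ otherwise.

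Since $\psi$ is convex, the function $(t,t')\mapsto\psi(t-t')$ is submodular and satisfies the rounded midpoint inequality. Partial minimization preserves submodularity, so $f'$ is submodular.

Comparable arguments of $f'$ have comparable minimizers $a'$, as one sees by passing to their join and meet. If the arguments share $k+1$ nonzero entries, these minimizers share at least $k$. Applying (4.1) to them shows that $f'$ satisfies $(\S_{k+1})$. The decision procedure can therefore carry out the bisection.

Once a value $x(e)=\alpha$ is found, substitute it. The new function on $3^{E-\{e\}}$ is the minimum of $f(a')-\alpha a'(e)$ over $a'(e)$. By the same argument it is submodular and satisfies $(\S_k)$. Repeat for the remaining variables.

After any number of substitutions, one evaluation is a single submodular minimization over rows of $\mathcal D$. Each substitution multiplies the bound $M$ by at most $(n+2)!$, so all numbers have polynomial length. Q.E.D.

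## 5. RELATION TO OTHER RESULTS

**(a) Discrete Separation and Integer Subgradients**

Frank's theorem [4] gives an integer modular function between an integer supermodular function and an integer submodular function above it, both vanishing at $\emptyset$. In the formulation of [5, Section 5] the corresponding lattice has no mixed rows, so Corollary 3.5 applies. The existence of an integer point under (§), which follows from [5, Theorem 4.2], is the case $k=1$ of Theorem 4.1.

Murota and Tamura [16] proved that integer-valued integrally convex functions have integer subgradients. Their system also has the form (2.1), and their polyhedra also need not be integral. They separate the rows according to the entry $a(e)$ and show that Fourier–Motzkin elimination produces only redundant inequalities. Lemma 3.3 does not require this redundancy. For submodular functions integral convexity means $\mathrm L^\natural$-convexity [15], which here is the case $(\S_0)$.

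**(b) Jump Systems**

Lemma 3.2 is a form of the two-step axiom of Bouchet and Cunningham [1], and its proof adapts the closest-pair argument used for sums of jump systems.

The work nearest to Theorem 3.1 is Lovász's study of membership in jump systems [12]. Under additional assumptions he obtains a min-max formula containing Tutte's factor theorem and Edmonds' intersection theorem. The shape of (3.1), a linear bound against a parity defect, goes back to Tutte [18] and appears in that theory. The study of critical instances in Lemma 4.2 is in the same tradition. What is particular to (2.1) is that, for every $f$, the defect attached to $K$ is determined by the rows with support exactly $K$.

**(c) Polymatroid Parity**

Computing $q(K)$ is the polymatroid parity problem. Min-max formulas for it are known for linear polymatroids [10] and for polymatroids without nontrivial compatible double circuits [13]. In general it needs exponentially many oracle calls, as shown by Lovász [11] and by Jensen and Korte [8]. Thus (3.1) is not a good characterization for unrestricted $f$.

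Their example takes the following form here. Let $|E|=2\nu\ge2$, $\mathcal D=\{\pm1\}^E$ and
$$f(X,E-X)=2\min\{|X|,\nu\}-\nu-\delta(X),$$
where $\delta$ is the indicator function of a family of $\nu$-element sets. For distinct $i,j\notin X$, the submodular inequality for $X\cup\{i\}$ and $X\cup\{j\}$ can be harmed by $\delta$ only when $|X|=\nu-1$. In that case the first term has a surplus of $2$, so $f$ is submodular.

The system forces $x(E)=\nu$ and $0\le x\le\chi_E$. Its integer solutions are the vectors $\chi_S$ with $|S|=\nu$ and $\delta(S)=0$. A deterministic algorithm therefore needs $\binom{2\nu}{\nu}$ calls in the worst case. Since $(\S_k)$ holds for $k\ge2\nu$, the factor $2^{O(k)}$ in Theorem 4.4 cannot be replaced by $2^{o(k)}$.

**Remarks:** The search tree in Theorem 4.4 follows the branching method for important separators ([14], [2]). The parameter $k$ bounds neither the number of variables nor the size of a solution, since $k=1$ already covers all intersections of submodular and supermodular polyhedra.

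Our results concern the existence of integer solutions. Whether a linear function can be optimized over them in polynomial time under $(\S_k)$, for fixed $k\ge2$, is not settled here.
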